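# Traffic Equilibrium: Exact Cycle Removal in Randomized Polylogarithmic Parallel Time and the Hardness of Strong Acyclicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the traffic equilibrium problem with fixed demand, one passes from link flows to path flows by removing flow from directed cycles. We show that this step can be parallelized with no loss of exactness. Any nonnegative vector of link flows can be split into a nonnegative circulation and a nonnegative vector that uses no directed cycle, by a randomized algorithm with polynomially many processors. The number of parallel arithmetic steps is polylogarithmic in the size of the network and does not depend on the flow values. For continuous pseudomonotone costs without negative cycles, the commodity flows of a link-flow equilibrium can therefore be converted to equilibrium path flows within the same bounds. The algorithm also places the blocking flow problem with arbitrary binary capacities in RNC. In contrast, deciding whether given commodity flows have a strongly acyclic sum is P-complete for three origins, although a simple graph test suffices for two.

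# 1 Introduction

The subject of this paper is the work needed to pass between two descriptions of a traffic equilibrium, one by flows on links and one by flows on simple paths. The first description lets traffic run around directed cycles, and the passage consists of taking such traffic out. Removing flow from one cycle changes the amount that can be removed from every cycle sharing a link with it, so the task appears to be sequential. We show that it is not, provided that the goal is a weakly acyclic flow.

Specifically, consider a directed network with $m$ nodes, links $k=1,\dots,n$, and node-link incidence matrix $\mathbf A$. Commodity $j$, for $j=1,\dots,q$, has demand $d_j>0$ from an origin $s_j$ to a destination $t_j\ne s_j$. Let $\mathbf b^j$ have entry $d_j$ at $s_j$, entry $-d_j$ at $t_j$, and zeros elsewhere. Vectors $\mathbf x^j\ge\mathbf 0$ with $\mathbf A\mathbf x^j=\mathbf b^j$ are called *commodity flows*, and the set of their sums is

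$$L=\Big\{\sum_j\mathbf x^j \;\Big|\; \mathbf x^j\ge \mathbf 0,\ \mathbf A\mathbf x^j=\mathbf b^j,\ j=1,\dots,q\Big\}.$$

Let $P\subseteq L$ consist of the total link flows obtained by distributing each $d_j$ over simple paths from $s_j$ to $t_j$. Given a travel cost function $\mathbf F:\Re^n_+\to\Re^n$, the link-flow variational inequality (LVI) is:

$$\text{find }\mathbf x\in L\text{ such that }\ \mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0\quad\forall\,\mathbf y\in L.$$

The path-flow variational inequality (PVI) has $P$ in place of $L$.

Hagstrom and Tseng [12] related these formulations through two notions. A flow $\mathbf x\in L$ is *weakly acyclic* if it is a sum of commodity flows none of which is positive on all links of a directed cycle. It is *strongly acyclic* if every representation as a sum of commodity flows has this property. Under suitable conditions on $\mathbf F$, they obtain from any solution $\mathbf x$ of LVI a strongly acyclic solution of both formulations, by solving Gallager's [9] linear program

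$$\text{DECOMP}(\mathbf x):\qquad \min\{\mathbf 1\cdot\bar{\mathbf x}\mid \bar{\mathbf x}\in L,\ \bar{\mathbf x}\le\mathbf x\}.$$

They suggest that the relation between the formulations might be used to obtain more efficient methods.

For one commodity, Sleator and Tarjan [23] remove all cycles in $O(n\log m)$ sequential time. Parallel algorithms have been sought mainly for a special case, the *blocking flow* problem of Dinic [6]. Shiloach and Vishkin [22] solve it in $O(m\log m)$ parallel time for layered networks, and Goldberg and Tarjan [10] do so for acyclic networks. Cheriyan and Maheshwari [4] give a randomized polylogarithmic algorithm for networks with three layers, and show that finding the lexicographically first blocking flow is P-complete. Cohen [5] treats approximate maximum flows in networks of small depth. For polynomially bounded integer data one can compute an optimal flow by parallel matching [15, 20]. For general data this leads to a running time that grows with the number of bits, and the optimization problem is P-complete [11]. To our knowledge, no polylogarithmic bound was known for unrestricted data, either for cycle removal or for blocking flows in general acyclic networks.

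In this paper we obtain such a bound, with polynomially many processors and with randomization confined to bipartite matching (Theorem 3.1). The algorithm has two parts. The first reduces the smallest flow on every directed cycle by a large factor, working on all orders of magnitude at once. The second makes small flows vanish exactly. It cancels *undirected* cycles, since many disjoint ones can be found whenever the network is far from a forest. This cancellation is carried out for a whole box of perturbed inputs simultaneously. Because the resulting forest is valid throughout the box, none of its very small links can remain on a directed cycle.

Several ingredients come from earlier work. Different orders of magnitude are handled in parallel in the shortest path method of Klein and Sairam [16]. The existence of many disjoint cycles is due to Erdős and Pósa [8], and moving along many of them at once is familiar from parallel matching [2, 18]. Running a parallel algorithm on undetermined data, while narrowing the data to settle its comparisons, is an idea of Megiddo [19].

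Section 2 fixes the model of computation and proves the lemmas. Section 3 proves the main theorem and uses it to convert solutions of LVI to solutions of PVI, under the cost conditions of [12]. Section 4 shows that two natural strengthenings lead to P-hard problems. Section 5 treats blocking flows and maximum flows, and Section 6 gives a summary and open questions. Vectors are in bold, and inequalities and minima of vectors are taken by components. We allow parallel links, exclude loops and isolated nodes, and assume $n\ge2$.

# 2 Preliminary Results

A vector $\mathbf x\ge\mathbf 0$ *uses* link $k$ if $x_k>0$, and uses a cycle if it uses all links of the cycle. A *circulation* is a vector $\mathbf z$ with $\mathbf A\mathbf z=\mathbf 0$. For a directed cycle $C$ we write

$$\mu_C(\mathbf x)=\min_{k\in C}x_k .$$

Let $N=m+n+q$, omitting $q$ when no commodities are involved. We call a computation *fast* if it is deterministic and takes $(\log N)^{O(1)}$ steps on a parallel random access machine with $N^{O(1)}$ processors. Flow values may be arbitrary reals. In one step they may be added, subtracted, compared, or multiplied by a rational number with $(\log N)^{O(1)}$ bits. Sorting, following pointers, finding paths, bridges and strong components, and topological ordering are fast [14]. So is finding a maximal independent set in a graph [17].

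A *matching round* is the simultaneous solution of $N^{O(1)}$ maximum-weight perfect matching problems, in bipartite graphs of size $N^{O(1)}$ with weights 0 and 1. By [20], a randomized algorithm performs a matching round in polylogarithmic time with polynomially many processors, with failure probability below any prescribed inverse polynomial.

One matching problem suffices to find an integer circulation that obeys nonnegativity and polynomially bounded integer capacities, and maximizes the total flow on a given link set $E$. To see this, replace each link by as many unit links as its capacity, and give each unit link a left and a right copy. Join the left copy of $a$ to the right copy of $a'$ if $a'$ begins where $a$ ends, with weight 1 if $a$ comes from $E$ and weight 0 otherwise. Also join the two copies of $a$, with weight 0. In a perfect matching, the unit links not matched to themselves form a feasible circulation, and every feasible integer circulation arises in this way.

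The first two lemmas remove cycles approximately. The error on each cycle is measured against the flow on that cycle.

**Lemma 2.1** *Given $\mathbf x\ge\mathbf 0$, a fast computation with $O(\log n)$ matching rounds finds a circulation $\mathbf z$ such that $\mathbf 0\le\mathbf z\le\mathbf x$ and $\mu_C(\mathbf x-\mathbf z)\le\mu_C(\mathbf x)/2$ for every directed cycle $C$.*

*Proof:* We may assume $\mathbf x\ne\mathbf 0$. Let $\tau_1$ be the smallest positive entry of $\mathbf x$, and let $\tau_{i+1}$ be the smallest entry that is at least $2\tau_i$, as long as one exists. These numbers are found by sorting and following pointers. The sets $E_i=\{k\mid \tau_i\le x_k<2\tau_i\}$ partition the used links. Put $u_i=\tau_i/4$ and $K=\lceil\log_2 16n\rceil$.

Starting from $\mathbf y=\mathbf x$, we perform stages $r=1,\dots,K$. In stage $r$, for all $i\equiv r\pmod K$ at once, let

$$c^i_k=\max\{0,\lfloor y_k/u_i\rfloor-1\},$$

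and find an integer circulation $\mathbf g^i$ maximizing $\sum_{k\in E_i}g^i_k$ subject to $0\le g^i_k\le\min\{c^i_k,8n\}$. Each upper bound is determined by $O(n)$ simultaneous comparisons. Then subtract all these vectors $u_i\mathbf g^i$ from $\mathbf y$. After the last stage, set $\mathbf z=\mathbf x-\mathbf y$.

We check that a stage keeps $\mathbf y$ nonnegative. For a link $k$ that is changed, let $i$ be the largest index of the stage with $g_k^i>0$. Then $y_k-u_ig^i_k\ge u_i$, while the smaller indices together subtract at most

$$8n\,u_i\sum_{l\ge1}2^{-lK}\le u_i .$$

Now let $\mu_C(\mathbf x)>0$, and let this minimum be attained on a link of $E_i$. We claim that $g^i_k=c^i_k$ for some $k\in C$. Suppose not. Decompose $\mathbf g^i$ into unit flows on directed cycles and retain only the cycles meeting $E_i$. This leaves the objective unchanged. Since $c^i_k\le6$ on $E_i$, at most $6n$ cycles are retained. A further unit can therefore be sent around $C$ without violating either upper bound, contrary to optimality.

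For the link $k$ just found, the stage that treats $i$ leaves $y_k<2u_i=\tau_i/2\le\mu_C(\mathbf x)/2$. Later stages do not increase $y_k$. ∎

**Lemma 2.2** *Given $\mathbf x\ge\mathbf 0$ and a positive integer $B=(\log n)^{O(1)}$, a fast computation with $O(B\log n)$ matching rounds finds a circulation $\mathbf z$ such that $\mathbf 0\le\mathbf z\le\mathbf x$ and, for every directed cycle $C$,*

$$\mu_C(\mathbf z)\ge\mu_C(\mathbf x)/n,\qquad \mu_C(\mathbf x-\mathbf z)\le2^{-B}\mu_C(\mathbf x).\tag{1}$$

*Proof:* For each link $k$ lying on a directed cycle, find a directed cycle $C_k$ through $k$ with the largest value of $\mu_{C_k}(\mathbf x)$. This is fast, since every entry of $\mathbf x$ can be tried as a threshold. Send $\mu_{C_k}(\mathbf x)/n$ units around each $C_k$. Each of these at most $n$ flows is bounded by $\mathbf x/n$, so their sum $\mathbf z^0$ satisfies $\mathbf z^0\le\mathbf x$. For $k\in C$ we have $z^0_k\ge\mu_{C_k}(\mathbf x)/n\ge\mu_C(\mathbf x)/n$.

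Starting from $\mathbf x-\mathbf z^0$, apply Lemma 2.1 to the remainder $B$ times in succession, and add the resulting circulations to $\mathbf z^0$. ∎

In the next three lemmas, paths, cycles and forests are taken without regard to direction. A *closed trail* is a closed walk that repeats no link. Traversing it defines a circulation with entries $+1$ on forward links, $-1$ on backward links, and 0 elsewhere. For a link set $E$, let $\nu(E)$ be the least number of links whose deletion from $E$ leaves a forest.

**Lemma 2.3** *Given a link set $E$, a fast computation finds $\Omega(\nu(E)/\log n)$ closed trails in $E$, no two of which share a link.*

*Proof:* Discard the bridges, and output every remaining component that is a single cycle. In the other components, replace each maximal chain through nodes of degree two by one edge. We obtain a multigraph with $e$ edges, say, and minimum degree at least three. Its contribution to $\nu(E)$ is at most $e$, so it suffices to find $\Omega(e/\log n)$ disjoint closed trails in it.

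Split each node into nodes of degree three, four or five. There are now at most $2e/3$ nodes, so any $5e/6$ or more of the edges form a graph of average degree at least $5/2$. Such a graph has a cycle of length at most $g$, where $g=O(\log n)$ depends only on $n$ [1]. Here loops and pairs of parallel edges count as cycles.

Since degrees are bounded, we can list all $n^{O(1)}$ cycles of length at most $g$. Choose a maximal edge-disjoint family among them, which is a maximal independent set problem. By the preceding paragraph the family covers more than $e/6$ edges, so it has more than $e/(6g)$ members. Undoing the splitting and restoring the chains turns its members into the required closed trails. ∎

Deleting one link from each of $p$ link-disjoint closed trails lowers $\nu$ by $p$. Hence there is an integer $R=O(\log^2n)$, depending only on $n$, such that $R$ rounds of applying Lemma 2.3 and deleting at least one link from each trail reduce any link set to a forest. We fix this $R$ and set

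$$M=n^2+1,\qquad \sigma=\frac{(3M)^{-\lceil\log_2n\rceil-1}}{2n},\qquad \delta=\frac12\Big(\frac\sigma2\Big)^{R}.$$

Thus $\log(1/\delta)=O(\log^4n)$.

**Lemma 2.4** *Given at most $n^2$ affine functions on $\Re^p$, where $1\le p\le n$, a fast computation finds $\mathbf v\in[0,1]^p$ such that each function is either constant or has no zero in the cube $\{\mathbf v'\mid\|\mathbf v'-\mathbf v\|_\infty\le\sigma\}$.*

*Proof:* For real numbers $\alpha,\alpha'$, at most one $t\in\{1/M,2/M,\dots,1\}$ violates

$$|\alpha+t\alpha'|\ge\frac{\max\{|\alpha|,|\alpha'|\}}{3M}.\tag{2}$$

Indeed, denote the right side by $\eta$. Two violations would give $|\alpha'|<2M\eta$ and then $|\alpha|<(2M+1)\eta\le3M\eta$, which is impossible. Consequently, for any $n^2$ pairs some $t$ satisfies (2) for all of them, and we can find it by trying all values at once.

Arrange the coordinates as the leaves of a balanced binary tree, and assign the one-entry vector $(1)$ to each leaf. At an inner node whose children have vectors $\mathbf v^1,\mathbf v^2$, form the vector $(\mathbf v^1,t\mathbf v^2)$. Here $t$ is chosen to satisfy (2) for every given function $a_0+\mathbf a\cdot\mathbf v$, with $\alpha$ and $\alpha'$ the inner products of $\mathbf v^1$ and $\mathbf v^2$ with the corresponding parts of $\mathbf a$. By induction, the vector $\mathbf v^*$ at the root satisfies

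$$|\mathbf a\cdot\mathbf v^*|\ge(3M)^{-\lceil\log_2n\rceil}\|\mathbf a\|_\infty .$$

Apply (2) once more, to the pairs $(a_0,\mathbf a\cdot\mathbf v^*)$, and put $\mathbf v=t\mathbf v^*$. Then $|a_0+\mathbf a\cdot\mathbf v|\ge2n\sigma\|\mathbf a\|_\infty$. Within the cube, the function differs from its value at $\mathbf v$ by at most $n\sigma\|\mathbf a\|_\infty$. ∎

The next lemma moves a flow onto a forest, after setting aside part of the flow on some specified links. Its essential conclusion is (d).

**Lemma 2.5** *Let $\mathbf w\ge\mathbf 0$, and let $H$ be a set of links used by $\mathbf w$. A fast computation finds a forest $T$ and vectors $\boldsymbol\theta,\mathbf w'$ such that:*

*(a) $\mathbf 0\le\boldsymbol\theta\le\mathbf w$, and $\boldsymbol\theta$ is zero outside $H$;*

*(b) $\mathbf 0\le\mathbf w'\le2^R\mathbf w$, and $\mathbf w'$ is zero outside $T$;*

*(c) $\mathbf A(\mathbf w'+\boldsymbol\theta)=\mathbf A\mathbf w$;*

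*(d) for each $h\in H$, the ends of $h$ are joined by a path in $T$, and every link $k$ of this path has $w'_k\ge\delta w_h$.*

*Proof:* We treat $\boldsymbol\theta$ as a variable. After $r$ rounds we have a link set $T_r$, a box

$$\Theta_r=\{\boldsymbol\theta\mid\ |\theta_h-c_h|\le\rho_rw_h\text{ for }h\in H,\ \ \theta_k=0\text{ for }k\notin H\},\qquad\rho_r=\tfrac12(\sigma/2)^r,$$

whose center $\mathbf c$ depends on $r$, and an affine map $\mathbf w^r(\boldsymbol\theta)$ that is zero outside $T_r$. We maintain

$$\mathbf 0\le\mathbf w^r(\boldsymbol\theta)\le2^r\mathbf w,\qquad\mathbf A(\mathbf w^r(\boldsymbol\theta)+\boldsymbol\theta)=\mathbf A\mathbf w\qquad\forall\,\boldsymbol\theta\in\Theta_r.\tag{3}$$

Initially $T_0$ is the set of links used by $\mathbf w$, $c_h=w_h/2$, and $\mathbf w^0(\boldsymbol\theta)=\mathbf w-\boldsymbol\theta$.

Suppose that $T_r$ is not a forest. Substitute $\theta_h=c_h+\rho_rw_hv_h/2$, and apply Lemma 2.4 to all differences $w^r_k-w^r_l$, viewed as functions of $\mathbf v$. The resulting cube lies in $[-2,2]^H$, so it defines a box $\Theta_{r+1}\subseteq\Theta_r$ of the required size. (If $H$ is empty, every box is a point and this step is omitted.) The order of the entries of $\mathbf w^r(\boldsymbol\theta)$ is the same throughout $\Theta_{r+1}$.

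Next apply Lemma 2.3 to $T_r$. On each trail choose a link $l$ whose entry is smallest throughout $\Theta_{r+1}$. Traverse the trail so that $l$ is forward, and subtract $w^r_l(\boldsymbol\theta)$ times the corresponding circulation. This defines $\mathbf w^{r+1}$, and deleting the chosen links defines $T_{r+1}$. Since the trails are disjoint, each entry changes by at most its own value. Thus (3) is preserved.

Each map has the form $\mathbf w^r(\boldsymbol\theta)=\mathbf Z_r(\mathbf w-\boldsymbol\theta)$, where $\mathbf Z_r$ is an integer matrix with entries of absolute value at most $2^r$. Hence every round is fast. For some $r\le R$, the set $T=T_r$ is a forest. We output the center $\boldsymbol\theta$ of $\Theta_r$ and $\mathbf w'=\mathbf w^r(\boldsymbol\theta)$. Parts (a)–(c) follow from (3) and $\Theta_r\subseteq\Theta_0$.

For (d), fix $h\in H$. Let $\mathbf e^h$ be its unit vector, and let $\mathbf f$ be the derivative of $\mathbf w^r$ with respect to $\theta_h$. The box has positive width in this coordinate, so (3) gives $\mathbf A\mathbf f=-\mathbf A\mathbf e^h$. Thus $\mathbf f$ is a signed flow of one unit between the ends of $h$, supported on the forest $T$. These ends are therefore joined by a path in $T$, and $f_k=\pm1$ on that path. Changing $\theta_h$ by $\rho_rw_h$ in either direction keeps $w^r_k$ nonnegative. Hence $w'_k\ge\rho_rw_h\ge\delta w_h$. ∎

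The last lemma produces explicit paths. It is a parallel form of the usual decomposition of an acyclic flow.

**Lemma 2.6** *If a commodity flow $\mathbf x^j$ uses no directed cycle, a fast computation writes it as a sum of nonnegative flows on at most $n$ simple directed paths from $s_j$ to $t_j$.*

*Proof:* Delete the unused links and nodes, and order the remaining nodes topologically. Then $s_j$ is first and $t_j$ is last. The links leaving the set of the first $i$ nodes carry $d_j$ units in total, for each $i$ before the last. Represent these links by consecutive half-open intervals of lengths $x^j_k$ that fill $[0,d_j)$.

Define a bijection from the $i$th representation to the next one as follows. The interval of a link common to both is translated onto its new position. The intervals of the links entering node $i+1$, placed end to end, are mapped in order onto those of the links leaving it. This bijection is a translation on each of at most $2n$ pieces, and we record with each piece the links that it traverses.

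The composition of two such bijections has at most as many pieces as the two together, since each breakpoint of the second cuts at most one piece of the first. We can therefore compose all of them along a balanced binary tree by a fast computation. Each final piece follows one path. Give each path the total length of its pieces. Since the bijections preserve length, link $k$ receives exactly $x^j_k$.

To count the paths, follow $[0,d_j)$ through the nodes in order. A node with $o$ outgoing links requires at most $o-1$ new cuts, so at most $n$ distinct paths occur. ∎

# 3 Passing Between the Two Formulations

We now prove the main theorem and apply it to LVI and PVI.

**Theorem 3.1** *Given any $\mathbf x\in\Re^n_+$, a fast computation with $O(\log^5n)$ matching rounds finds a decomposition $\mathbf x=\bar{\mathbf x}+\hat{\mathbf x}$ in which $\hat{\mathbf x}$ is a nonnegative circulation and $\bar{\mathbf x}$ is nonnegative and uses no directed cycle.*

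*Proof:* Choose an integer $B=O(\log^4n)$ with

$$2^{-B}<\delta\,4^{-R}/n,\tag{4}$$

and compute $\mathbf z$ by Lemma 2.2. Put

$$\mathbf y=\mathbf x-\mathbf z,\qquad\boldsymbol\gamma=2^{-R}\mathbf z,\qquad\mathbf w=\min\{\mathbf y,\boldsymbol\gamma\},\qquad H=\{k\mid y_k>\gamma_k>0\}.$$

Apply Lemma 2.5 to $\mathbf w$ and $H$, and define

$$\bar{\mathbf x}=\mathbf y-\mathbf w+\boldsymbol\theta+\mathbf w'.$$

Clearly $\bar{\mathbf x}\ge\mathbf 0$, and part (c) of that lemma gives $\mathbf A\bar{\mathbf x}=\mathbf A\mathbf y=\mathbf A\mathbf x$. Parts (a) and (b) give

$$\bar{\mathbf x}\le\mathbf y+\mathbf w'\le\mathbf y+2^R\boldsymbol\gamma=\mathbf x.$$

Thus $\hat{\mathbf x}=\mathbf x-\bar{\mathbf x}$ is a nonnegative circulation.

Suppose that $\bar{\mathbf x}$ uses a directed cycle $C$. Then $\mu=\mu_C(\mathbf x)$ is positive, and the first inequality in (1) gives

$$\gamma_l\ge2^{-R}\mu/n>0\qquad\forall\,l\in C.\tag{5}$$

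A link $l\in C$ outside $H$ therefore has $w_l=y_l$ and $\theta_l=0$, so that $w'_l=\bar x_l>0$ and $l\in T$. Hence $C\subseteq H\cup T$.

By the second inequality in (1), some $k\in C$ has $y_k\le2^{-B}\mu$. By (4) and (5), $y_k<\gamma_k$. Thus $k\notin H$, so $k\in T$, and

$$w'_k\le2^Rw_k\le2^{R-B}\mu.\tag{6}$$

Let $S$ be the set of nodes connected to the tail of $k$ in $T-k$. The cycle $C$ leaves $S$ along $k$, so it returns to $S$ along another link $h$. No link of $T$ other than $k$ joins $S$ to its complement. Consequently $h\in H$, and the path in $T$ between the ends of $h$ contains $k$. Lemma 2.5(d) and (5) now give

$$w'_k\ge\delta w_h=\delta\gamma_h\ge\delta\,2^{-R}\mu/n.$$

Together with (6), this contradicts (4). ∎

The output can be checked by a fast computation. With the matching algorithm of [20], we thus have a randomized algorithm that never returns a wrong answer and runs in expected polylogarithmic time. Any deterministic NC algorithm for the matching problems would make the whole computation deterministic.

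The bounds also hold when bit operations are counted. Every flow value computed is a linear combination of the entries of $\mathbf x$. Its coefficients have $(\log n)^{O(1)}$ bits over a common denominator, which is a product of powers of $2$, $3$, $n$ and $M$. For rational $\mathbf x$ written in binary, the decomposition problem is therefore in RNC.

We turn to equilibria, using the terminology of [12]. The function $\mathbf F$ is *cycle-wise nonnegative* on $L$ if no directed cycle has negative total cost at any point of $L$. It is *pseudomonotone* on $L$ if, for $\mathbf x,\mathbf y\in L$, the inequality $\mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0$ implies $\mathbf F(\mathbf y)\cdot(\mathbf y-\mathbf x)\ge0$. It is *strictly $f$-monotone* on $L$ if $(\mathbf F(\mathbf y)-\mathbf F(\mathbf x))\cdot(\mathbf y-\mathbf x)>0$ whenever $\mathbf x,\mathbf y\in L$ have different cost vectors.

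**Theorem 3.2** *Let $\mathbf F$ be cycle-wise nonnegative on $L$, and either continuous and pseudomonotone on $L$ or strictly $f$-monotone on $L$. Given commodity flows whose sum solves LVI, a fast computation with $O(\log^5n)$ matching rounds finds path flows, on at most $n$ simple paths per commodity, whose total link flow is weakly acyclic and solves both LVI and PVI. The function $\mathbf F$ is not evaluated.*

*Proof:* Apply Theorem 3.1 to all the given $\mathbf x^j$ at once, and then apply Lemma 2.6 to each $\bar{\mathbf x}^j$. The sum $\bar{\mathbf x}=\sum_j\bar{\mathbf x}^j$ is weakly acyclic and lies in $P$. With $\mathbf x=\sum_j\mathbf x^j$, the difference $\hat{\mathbf x}=\mathbf x-\bar{\mathbf x}$ is a nonnegative circulation, so $\mathbf F(\mathbf y)\cdot\hat{\mathbf x}\ge0$ for all $\mathbf y\in L$. Since $P\subseteq L$, it remains to show that $\bar{\mathbf x}$ solves LVI. The argument is that of [12, Theorem 3.5], which does not need strong acyclicity.

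In the pseudomonotone case, every $\mathbf y\in L$ satisfies

$$\mathbf F(\mathbf y)\cdot(\mathbf y-\bar{\mathbf x})=\mathbf F(\mathbf y)\cdot(\mathbf y-\mathbf x)+\mathbf F(\mathbf y)\cdot\hat{\mathbf x}\ge0.$$

Replace $\mathbf y$ by $\bar{\mathbf x}+t(\mathbf y-\bar{\mathbf x})$, divide by $t$, and let $t\downarrow0$. Continuity gives $\mathbf F(\bar{\mathbf x})\cdot(\mathbf y-\bar{\mathbf x})\ge0$.

In the strictly $f$-monotone case, the inequalities $\mathbf F(\mathbf x)\cdot\hat{\mathbf x}\le0\le\mathbf F(\bar{\mathbf x})\cdot\hat{\mathbf x}$ force $\mathbf F(\bar{\mathbf x})=\mathbf F(\mathbf x)$. For $\mathbf y\in L$ we have $\mathbf y+\hat{\mathbf x}\in L$, and hence $\mathbf F(\bar{\mathbf x})\cdot(\mathbf y-\bar{\mathbf x})=\mathbf F(\mathbf x)\cdot(\mathbf y+\hat{\mathbf x}-\mathbf x)\ge0$. ∎

With one origin, the total link flows suffice as input and the output is strongly acyclic.

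**Theorem 3.3** *Let $\mathbf F$ be as in Theorem 3.2, and let all commodities have the same origin. From a solution $\mathbf x$ of LVI, a fast computation with $O(\log^5n)$ matching rounds finds a strongly acyclic solution of LVI and PVI.*

*Proof:* Decomposition into paths and cycles shows that, for one origin, $L=\{\mathbf y\ge\mathbf 0\mid\mathbf A\mathbf y=\sum_j\mathbf b^j\}$. The vector $\bar{\mathbf x}$ of Theorem 3.1 therefore lies in $L$. It uses no directed cycle, so it is strongly acyclic and, by Lemma 2.6, lies in $P$. The preceding proof shows that it solves both formulations. ∎

# 4 Obstacles to Some Natural Extensions

One might hope to make the decomposition of Theorem 3.1 optimal for DECOMP, or to extend Theorem 3.3 to any number of origins. This section shows that both tasks are P-hard. Neither is in RNC unless every problem solvable in polynomial time is.

## 4.1 The Decomposition is Required to be Optimal

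DECOMP is P-hard already for one commodity. Take a maximum flow problem with $m$ nodes, source $s$, sink $t$ and binary capacities, whose value is P-hard to compute [11]. Let $x_k$ be the capacity of link $k$. Add a return path of $m$ links from $t$ to $s$, each with an entry larger than the sum of all capacities. Finally, add an origin, a destination, and links out of the former and into the latter that make $\mathbf x$ a commodity flow with positive demand. These last links lie on no directed cycle.

Solving DECOMP($\mathbf x$) amounts to maximizing $\mathbf 1\cdot\hat{\mathbf x}$ over circulations with $\mathbf 0\le\hat{\mathbf x}\le\mathbf x$. An augmenting path from $s$ to $t$ in the original network has at most $m-1$ links, so together with the return path it would increase this objective. An optimal $\hat{\mathbf x}$ therefore carries the maximum flow value on the return path.

## 4.2 There are Three Origins

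For a function $\pi$ on the nodes, let $\Delta_k\pi$ be its value at the head of link $k$ minus its value at the tail. We need a form of Gallager's characterization [9] of strongly acyclic flows.

**Lemma 4.1** *A sum $\mathbf x=\sum_j\mathbf x^j$ of commodity flows is strongly acyclic if and only if there are lengths $\ell_k$, with positive sum on every directed cycle, and node potentials $\pi^j$ such that*

$$\Delta_k\pi^j\le\ell_k\ \ \forall\,j,k,\qquad\text{with equality whenever }x^j_k>0.\tag{7}$$

*Commodities with the same origin can be given the same potential.*

*Proof:* If (7) holds, then $\mathbf x$ minimizes $\boldsymbol\ell\cdot\mathbf y$ over $L$. No representation of $\mathbf x$ can then have a commodity using a directed cycle, since reducing that flow would give a cheaper point of $L$.

Conversely, let $\mathbf x$ be strongly acyclic. If $\mathbf y\in L$ and $\mathbf y\le\mathbf x$, the circulation $\mathbf x-\mathbf y$ can be added to one commodity flow of $\mathbf y$, so it must vanish. Thus $\mathbf x$ solves DECOMP($\mathbf x$). By linear programming duality, it minimizes $\boldsymbol\ell\cdot\mathbf y$ over $L$ for some $\boldsymbol\ell\ge\mathbf 1$. Each $\mathbf x^j$ then uses only shortest paths. Take $\pi^j$ to be the distance from $s_j$, with a sufficiently large constant at unreachable nodes. ∎

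Itai [13] showed that finding commodity flows under capacities is as hard as linear programming. In the next theorem the commodity flows are already given, and all their entries are 0 or 1.

**Theorem 4.2** *Deciding whether given commodity flows have a strongly acyclic sum is P-complete. This holds for three commodities with flows in $\{0,1\}^n$, in a network with exactly one directed cycle, which no commodity uses. Moreover, for separable linear costs with nonnegative slopes, it is P-hard to find a strongly acyclic solution of LVI when such commodity flows of one solution are given.*

*Proof:* The decision problem is solved in polynomial time by DECOMP. For hardness we use systems of the form

$$u_0>0,\qquad u_1,\dots,u_p\ge0,\qquad u_a+u_b=u_c\ \text{ for given triples }(a,b,c).\tag{8}$$

Feasibility of integer linear equations in nonnegative real variables is P-hard [7], and it reduces to (8). Multiply the constants by $u_0$, and write each equation as an equality of two sums with nonnegative coefficients. Form these sums by doubling and adding, with new variables for the intermediate results. A variable satisfying $u_a+u_a=u_a$ supplies zero, and hence also equality of two variables. This reduction and the construction below need only logarithmic space.

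We first build a core network in which each link has a *type*, namely the pair of commodities that will use it. Given three potentials, assign to each node the *position* $(\pi^1-\pi^3,\pi^2-\pi^3)$ in the plane. Condition (7) requires the two commodities on a link to attain $\max_j\Delta_k\pi^j$. Equivalently, the position of the head minus that of the tail is a nonnegative multiple of the following direction:

$$\{1,2\}:\ (1,1),\qquad\{1,3\}:\ (0,-1),\qquad\{2,3\}:\ (-1,0).$$

We call these types diagonal, vertical and horizontal. To *align* two nodes in one of these directions, add a new node and a link of that type from each of the two nodes to it. The new node can be given a valid position exactly when the two given positions lie on a common line of that direction.

Create nodes $o,v_0,\dots,v_p,v'$. Add diagonal links from $o$ to every $v_a$, a vertical link from $v_0$ to $v'$, and a horizontal link from $v'$ to $o$. After a translation, $o$ has position $(0,0)$. The conditions on these links then say that $v_a$ has position $(u_a,u_a)$ with $u_a\ge0$, and that $v'$ has position $(u_0,0)$.

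For each triple $(a,b,c)$ we use the classical construction of a sum by parallel lines. Create nodes $e$ and $e'$. Align $e$ vertically with $v_a$ and horizontally with $o$, which places it at $(u_a,0)$. Align $e'$ vertically with $v_c$ and horizontally with $v_b$, which places it at $(u_c,u_b)$. Finally, align $e$ and $e'$ diagonally. This last condition is $u_a+u_b=u_c$.

Now add origins $s_1,s_2,s_3$ and destinations $t_1,t_2,t_3$. For each core link $k$ and each $j$ in its type, add a link from $s_j$ to the tail of $k$ and a link from the head of $k$ to $t_j$. Send one unit of commodity $j$ along these three links. This defines the demands and the commodity flows, whose sum we call $\mathbf x$. The only directed cycle is the triangle $o,v_0,v'$, and each commodity omits one of its links.

Under (7), the length of the triangle is the sum of $\ell_k-\Delta_k\pi^3$ over its links. The term for the diagonal link is $u_0$, and the other two terms vanish. By Lemma 4.1, strong acyclicity of $\mathbf x$ thus implies that (8) is feasible.

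Conversely, a solution of (8) gives valid positions for the core nodes. Take their coordinates as $\pi^1,\pi^2$, with $\pi^3=0$. Set $\pi^j(s_j)=-\Lambda$ and $\pi^j(t_j)=\Lambda$, and let the other potentials vanish at $s_j$ and $t_j$. For large $\Lambda$, the lengths $\ell_k=\max_j\Delta_k\pi^j$ satisfy (7), and the triangle has length $u_0>0$. Hence $\mathbf x$ is strongly acyclic.

For the last assertion, let $\psi$ equal 0 at the origins, 1 on the triangle, 3 at the nodes created by alignments, 2 at the other core nodes, and 4 at the destinations. Define

$$F_k(\mathbf y)=(\Delta_k\psi)\,y_k/x_k .$$

The slopes are zero on the triangle and positive elsewhere. Since $\mathbf F(\mathbf x)$ is a vector of potential differences, $\mathbf x$ solves LVI. Any solution $\mathbf y$ satisfies $(\mathbf F(\mathbf y)-\mathbf F(\mathbf x))\cdot(\mathbf y-\mathbf x)\le0$, so it agrees with $\mathbf x$ outside the triangle. Thus $\mathbf y-\mathbf x$ is a circulation on the triangle, and either $\mathbf y\le\mathbf x$ or $\mathbf x\le\mathbf y$.

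A strongly acyclic solution $\mathbf y$ exists, since the costs are continuous and nonnegative [12, Theorem 3.4]. As shown in Lemma 4.1, no other point of $L$ lies below a strongly acyclic flow. Hence $\mathbf y=\mathbf x$ exactly when $\mathbf x$ is strongly acyclic, and computing $\mathbf y$ decides (8). ∎

## 4.3 There are Two Origins

The decision problem of Theorem 4.2 becomes easy with two origins. Let $D$ be the network formed by the links used by commodities from the first origin, together with the reversals of the links used by commodities from the second. Cycles of this kind were used by Broström and Holmberg [3] to compare shortest path routings.

**Theorem 4.3** *With two origins, a sum $\mathbf x$ of commodity flows is strongly acyclic if and only if it uses no directed cycle whose nodes all lie in one strong component of $D$. Given the commodity flows, this can be tested by a fast computation.*

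*Proof:* Let $\mathbf x$ be strongly acyclic, and let $\pi,\pi'$ be the potentials of the two origins in Lemma 4.1. By (7), $\pi-\pi'$ is nondecreasing along the links of $D$, so it is constant on each strong component. Every used link within a component therefore has $\ell_k=\Delta_k\pi$. A directed cycle of such links would have length zero, which is impossible.

Conversely, number the strong components in topological order, and let $\pi$ give each node the number of its component. Put $\pi'=0$. Take $\ell_k=\max\{\Delta_k\pi,0\}$ on used links, and this value plus one on unused links. Then (7) holds. A directed cycle of length zero is used by $\mathbf x$ and has constant $\pi$, which the hypothesis excludes. Lemma 4.1 now applies. ∎

# 5 Application to Blocking Flows and Maximum Flows

Theorem 3.1 applies to any nonnegative vector, and in particular to a vector of capacities. A feasible flow from $s$ to $t$ is *blocking* if it saturates a link on every directed path from $s$ to $t$.

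**Theorem 5.1** *In any directed network with nonnegative real capacities, a blocking flow is found by a fast computation with $O(\log^5n)$ matching rounds. For integer capacities written in binary, finding an integer blocking flow is in RNC.*

*Proof:* Let $\mathbf x$ be the capacity vector, extended to a new link from $t$ to $s$ with an entry larger than the sum of all capacities. Apply Theorem 3.1. On the original links, $\hat{\mathbf x}$ is a feasible flow from $s$ to $t$. The new link is used by $\bar{\mathbf x}$, so $\bar{\mathbf x}$ vanishes somewhere on every directed path from $s$ to $t$. Thus the flow is blocking.

For integer capacities we round the circulation $\hat{\mathbf x}$ (compare [5]). Apply Lemma 2.3 to the links with nonintegral flow, and push flow around each trail until one of its links first reaches an integer. After $O(\log^2n)$ repetitions the nonintegral links form a forest. This forest is empty, since conservation would fail at a leaf. No entry passes an integer and saturated links are unchanged, so the flow remains feasible and blocking. ∎

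**Theorem 5.2** *A maximum flow in a directed network with $m$ nodes and nonnegative real capacities can be found by a randomized algorithm with polynomially many processors in an expected number $m(\log n)^{O(1)}$ of parallel arithmetic steps.*

*Proof:* Dinic's method [6] has at most $m-1$ phases. Each phase constructs the network of shortest residual paths, which is fast, and adds a blocking flow in that network. Apply Theorem 5.1 in each phase. ∎

The earlier bounds known to us that do not depend on the capacities are $O(m^2\log m)$ [22] and, up to logarithmic factors, the number $n$ of links [21]. Theorem 5.2 replaces the number of links by the number of nodes. The reduction in [11] uses a number of nodes proportional to the number of gates in a circuit. A bound $m^{1-\epsilon}$ with polynomially many processors would therefore speed up the evaluation of arbitrary Boolean circuits by a polynomial factor.

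# 6 Summary

We have shown that all directed cycles can be removed exactly from a vector of link flows in randomized polylogarithmic time, with polynomially many processors, whatever the magnitudes of the flows (Theorem 3.1). Suppose that costs are cycle-wise nonnegative and are either continuous and pseudomonotone or strictly $f$-monotone. Then the same bounds apply to converting the commodity flows of a solution of LVI into equilibrium path flows (Theorem 3.2) and, for one origin, to finding a strongly acyclic solution from a given one (Theorem 3.3). They also apply to blocking flows with arbitrary capacities (Theorem 5.1).

The two notions of acyclicity in [12] thus differ in computational difficulty. With three origins, passing from a weakly acyclic solution to a strongly acyclic one can encode any linear feasibility problem, even when the network has a single directed cycle (Theorem 4.2).

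Two questions remain open. For two origins we can recognize strongly acyclic flows quickly from their commodity flows (Theorem 4.3), but we do not know whether one lying below a given flow can be constructed in RNC. Also, the number of processors in Theorem 3.1 is a large polynomial, and we make no claim of practical efficiency. It would be useful to know whether polylogarithmic time is compatible with total work close to that of sequential cycle removal.

# References

[1] N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18:53–57, 2002.

[2] N. Anari and V. V. Vazirani. Planar graph perfect matching is in NC. *Journal of the ACM*, 67(4), 2020.

[3] P. Broström and K. Holmberg. Valid cycles: A source of infeasibility in open shortest path first routing. *Networks*, 52:206–215, 2008.

[4] J. Cheriyan and S. N. Maheshwari. The parallel complexity of finding a blocking flow in a 3-layer network. *Information Processing Letters*, 31:157–161, 1989.

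[5] E. Cohen. Approximate max-flow on small depth networks. *SIAM Journal on Computing*, 24:579–597, 1995.

[6] E. A. Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Mathematics Doklady*, 11:1277–1280, 1970.

[7] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

[8] P. Erdős and L. Pósa. On the maximal number of disjoint circuits of a graph. *Publicationes Mathematicae Debrecen*, 9:3–12, 1962.

[9] R. G. Gallager. Loops in multicommodity flows. In *Proceedings of the IEEE Conference on Decision and Control*, pages 819–825, New Orleans, 1977.

[10] A. V. Goldberg and R. E. Tarjan. A parallel algorithm for finding a blocking flow in an acyclic network. *Information Processing Letters*, 31:265–271, 1989.

[11] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21:105–111, 1982.

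[12] J. N. Hagstrom and P. Tseng. Traffic equilibrium: Link flows, path flows and weakly/strongly acyclic solutions. Manuscript, August 2001.

[13] A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

[14] R. M. Karp and V. Ramachandran. Parallel algorithms for shared-memory machines. In J. van Leeuwen, editor, *Handbook of Theoretical Computer Science*, volume A, pages 869–941. Elsevier, Amsterdam, 1990.

[15] R. M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in Random NC. *Combinatorica*, 6:35–48, 1986.

[16] P. N. Klein and S. Sairam. A parallel randomized approximation scheme for shortest paths. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pages 750–758, 1992.

[17] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15:1036–1053, 1986.

[18] M. Mahajan and K. R. Varadarajan. A new NC-algorithm for finding a perfect matching in bipartite planar and small genus graphs. In *Proceedings of the 32nd ACM Symposium on Theory of Computing*, pages 351–357, 2000.

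[19] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30:852–865, 1983.

[20] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[21] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350, 1993.

[22] Y. Shiloach and U. Vishkin. An $O(n^2\log n)$ parallel max-flow algorithm. *Journal of Algorithms*, 3:128–146, 1982.

[23] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.
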